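# Context-Based Dynamic Pricing with Partially Linear Demand: A Short Proof of the Optimal Regret Rates

Claude

*Autonomous unpublished manuscript*

## Abstract

Bu, Simchi-Levi and Wang determined the optimal regret of context-based pricing under two partially linear demand models. The rate is $\widetilde\Theta(\sqrt T\vee T^{\frac d{d+2\beta}})$ for demand $bp+g(x)$ with $\beta$-Hölder $g$. It is $\widetilde\Theta(\sqrt T\vee(\delta T^{k+1})^{\frac1{2k+1}})$ for demand $f(p)+a^\top x$ with $f$ smooth of order $k$ and parameter $\delta$. We give a short, self-contained proof of this result. Both upper bounds follow from one identity for recursive least squares, without concentration inequalities or confidence sets. Both lower bounds, including their $\sqrt T$ terms, follow from one two-point inequality. Our policies are efficient, match the original upper bounds, and require only that the noise have finite variance.

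## 1 Introduction

A seller who sets prices using side information must learn how demand responds to both the price and that information. Partially linear models keep one of these effects linear and leave the other non-parametric. Bu, Simchi-Levi and Wang [3] characterized the cost of learning in the two resulting models. This paper simplifies the proof of their characterization.

The setting is as follows. In period $t=1,\dots,T$, the seller sees a context $x_t\in[0,1]^d$, charges $p_t\in[\underline p,\overline p]\subset(0,\infty)$, and observes
$$D_t=\mu(p_t,x_t)+\varepsilon_t .$$
The contexts are i.i.d. The noises are i.i.d., independent of the contexts, with mean zero and variance at most $\sigma^2$. This includes the sub-Gaussian noise of [3]. We write $W=\overline p-\underline p>0$. The unknown function $\mu$ has one of two forms.

**Dynamic Pricing with Linear Pricing Effect (DPLPE):** $\mu(p,x)=bp+g(x)$, subject to Assumption 1.

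**Dynamic Pricing with Linear Contextual Effect (DPLCE):** $\mu(p,x)=f(p)+a^\top x$, subject to Assumption 2.

A policy chooses $p_t$ from past observations, $x_t$, and an independent random seed. The one-period loss and the regret are
$$\ell_\mu(p,x)=\max_{p'\in[\underline p,\overline p]}p'\mu(p',x)-p\mu(p,x),\qquad R_\mu=\mathbb E_\mu\sum_{t=1}^T\ell_\mu(p_t,x_t).$$
We write $A\lesssim B$ when $A\le CB$ for a constant $C$ depending only on the fixed model parameters. It never depends on $T$. In DPLCE it does not depend on $\delta$ or $d$ either.

### 1.1 Main results

Theorems 1–4 give the same four bounds as Theorems 1–4 of [3]. We attain the upper bounds with simpler policies that need no additional prior knowledge, rather than reanalyzing the algorithms of [3].

**Optimal regret for DPLPE.** We prove the rate $\widetilde\Theta(\sqrt T\vee T^{\frac d{d+2\beta}})$. After a short experiment to estimate $b$, the upper bound is one application of a least-squares lemma (Lemma 1). The lower bound is two applications of a two-point lemma (Lemma 2). The smoothness of the hard instances is checked in one line.

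**Optimal regret for DPLCE.** We prove the rate $\widetilde\Theta(\sqrt T\vee(\delta T^{k+1})^{\frac1{2k+1}})$, with the same factor $d$ in the upper bound as [3]. The two main simplifications occur here.

- The estimates need not be accurate on all price segments at once. Once the contexts are fixed, the segment containing the optimal price is deterministic, so a bound in expectation suffices there. On the segments actually played, only the cumulative prediction error matters. Lemma 1 supplies both bounds.
- A single Gaussian bump gives both terms of the lower bound, because its width is allowed to exceed the price range.

### 1.2 Related work

**Non-contextual dynamic pricing.** Fitting a polynomial on each price segment follows Wang, Chen and Simchi-Levi [15]. Our $\sqrt T$ lower bound for DPLPE uses the uninformative-price idea of Broder and Rusmevichientong [2]; see also [8]. Hiding a bump where the policy rarely plays is a standard device [9, 15].

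**Context-based dynamic pricing.** The closest work is [3], which its authors extended to separable models in [4]. Our comparisons refer to the proofs in [3]. From that paper we keep the binning, the numbers of bins and segments, and the maximization of an index over all segments. Estimating $b$ from randomized prices follows [12]. Averaging over a hypercube of instances is Assouad's method [14], also used in [3]. Gong and Zhang [6] treat DPLCE by layered data partitioning. Their aims, which we do not pursue, are adaptivity and a better dependence on the dimension.

**Bandits with contextual information.** The analysis in [3] rests on the self-normalized tail bound of [1]. We use instead the classical least-squares recursion that goes back to Lai and Wei [10]. It was combined with concentration in [5]. The quadratic exploration bonus, and the completion of the square that accompanies it, appear in Hung, Hsieh, Liu and Kumar [7], whose analysis is in high probability; see also [13, 16]. Lemmas 1 and 2 are therefore classical in substance, and we prove both in full. Our contribution is the way they are applied, including a bonus coefficient that absorbs the approximation bias in expectation.

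Table 1 compares the two proofs.

*Table 1: Ingredients of the proofs*

| Bound | In [3] | Here |
|---|---|---|
| DPLPE, upper | Shocks in every period; four-term decomposition | Initial experiment; Lemma 1 |
| DPLPE, lower | Nine-subcase Hölder check; cited $\sqrt T$ bound | One distance function; Lemma 2 |
| DPLCE, upper | Cited self-normalized bound; biased confidence sets; union bound | Lemma 1 |
| DPLCE, lower | Glued revenue bumps; Leibniz expansion in three cases; cited $\sqrt T$ bound | One Gaussian bump; Lemma 2 |

## 2 Dynamic Pricing with Linear Pricing Effect (DPLPE)

Throughout this section, $\mu(p,x)=bp+g(x)$.

**Assumption 1** *The slope $b$ lies in a known interval $[\underline b,\overline b]\subset(-\infty,0)$. For given $L>0$ and $0<\beta\le1$, all $x,x'\in[0,1]^d$ satisfy*
$$|g(x)-g(x')|\le L\|x-x'\|^\beta,\qquad p^*(x):=-\frac{g(x)}{2b}\in[\underline p,\overline p].$$

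It follows that $|g|\le2|\underline b|\overline p$ and
$$\ell_\mu(p,x)=|b|\,(p-p^*(x))^2.\tag{1}$$

**Recursive least squares.** Both of our policies use ridge regression. Starting from $V_1=\lambda I$ and $\hat\theta_1=0$, an observation $(\phi_t,y_t)$ produces the update
$$V_{t+1}=V_t+\phi_t\phi_t^\top,\qquad \hat\theta_{t+1}=\hat\theta_t+V_{t+1}^{-1}\phi_t\,(y_t-\hat\theta_t^\top\phi_t).\tag{2}$$

**Learning the slope first.** Since the loss (1) is quadratic, $\sqrt T$ randomized prices estimate $b$ well enough for the whole horizon. After that, the policy is greedy.

> **Algorithm 1.** Set $n=\lceil\sqrt T\rceil$ and $M=\lceil T^{\frac1{d+2\beta}}\rceil$. Partition $[0,1]^d$ into $M^d$ equal cubes.
>
> 1. For $t\le n$, draw an independent uniform sign $\zeta_t$ and charge $p_t=(\underline p+\overline p+W\zeta_t)/2$.
> 2. Let $\hat b$ be the projection of $\frac2{nW}\sum_{t\le n}\zeta_tD_t$ onto $[\underline b,\overline b]$. Start (2) in $\mathbb R^{M^d}$ with $\lambda=1$.
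> 3. For $t>n$, let $\phi_t$ be the coordinate vector of the cube containing $x_t$. Charge the projection of $-\hat\theta_t^\top\phi_t/(2\hat b)$ onto $[\underline p,\overline p]$. Update (2) with $y_t=D_t-\hat bp_t$.

Its guarantee is proved in Appendix A.

**Theorem 1** *Under Assumption 1, Algorithm 1 has regret*
$$R_\mu\lesssim\sqrt T+T^{\frac d{d+2\beta}}\log(1+T).$$

The first term pays for learning $b$ and the second for learning $g$. Appendix B shows that both are necessary.

**Theorem 2** *Let $\sigma>0$ and $\underline b<\overline b$. There is $K_1>0$, independent of $T$, such that for every policy some context distribution and some $\mu$ satisfying Assumption 1 give, under $\mathcal N(0,\sigma^2)$ noise,*
$$R_\mu\ge K_1\big(\sqrt T\vee T^{\frac d{d+2\beta}}\big).$$

The two strict inequalities are implicit in [3], although its statements print weak ones. Its lower-bound proofs divide by $\sigma$. If $\underline b=\overline b$, skipping step 1 removes the $\sqrt T$ term from Theorem 1.

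## 3 Dynamic Pricing with Linear Contextual Effect (DPLCE)

We now take $\mu(p,x)=f(p)+a^\top x$. Fix a real $k\ge1$ and put $\kappa=\lceil k\rceil-1$. The parameter $\delta>0$ may depend on $T$.

**Assumption 2** *We have $\|a\|\le\overline a$, and $f$ is $\kappa$ times differentiable with*
$$|f^{(\kappa)}(p)-f^{(\kappa)}(p')|\le\delta|p-p'|^{k-\kappa}\qquad\text{for all }p,p'\in[\underline p,\overline p].$$

As in [3], the constant in the upper bound depends on a bound $C_0$ for $|f|,\dots,|f^{(\kappa)}|$.

**Local polynomial approximation.** On a short price segment, $\mu$ is nearly linear in $\phi(p,x)=(1,p,\dots,p^\kappa,x^\top)^\top$. We run one regression per segment.

**A quadratic bonus that grows with use.** We add $\gamma\,\phi^\top V^{-1}\phi$ to the predicted demand. The result need not be an upper confidence bound. However, up to the approximation error, it falls short of the true demand by at most $Q/\gamma$, where $Q$ is the squared estimation error in the norm given by $V$. Approximation bias accumulates in $Q$ each time a segment is used, so we let $\gamma$ grow with each use as well.

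> **Algorithm 2.** Set $N=\lceil(\delta^2T)^{\frac1{2k+1}}\rceil$, $\rho=\sqrt{N/T}$ and $\lambda=d+\sum_{i=0}^\kappa\overline p^{\,2i}$. Divide $[\underline p,\overline p]$ into equal closed segments $\mathbf I_1,\dots,\mathbf I_N$. Give each its own copy $(V_{t,j},\hat\theta_{t,j})$ of (2). In period $t$:
>
> 1. Set $\gamma_{t,j}=\rho^{-1}+\rho\,n_{t,j}$, where $n_{t,j}$ counts the earlier periods in which segment $j$ was chosen.
> 2. Writing $\phi=\phi(p,x_t)$, choose $j_t$ and $p_t\in\mathbf I_{j_t}$ to maximize
> $$U_{t,j}(p)=p\,\big(\hat\theta_{t,j}^\top\phi+\gamma_{t,j}\,\phi^\top V_{t,j}^{-1}\phi\big),$$
> breaking ties lexicographically.
> 3. Charge $p_t$ and update copy $j_t$ with $(\phi(p_t,x_t),D_t)$.

Step 2 maximizes $N$ univariate polynomials of degree at most $2\kappa+1$. The policy does not need to know $\sigma$, $C_0$ or $\overline a$. Its guarantee is proved in Appendix C.

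**Theorem 3** *Under Assumption 2, Algorithm 2 has regret*
$$R_\mu\lesssim d\,\big(\sqrt T\vee(\delta T^{k+1})^{\frac1{2k+1}}\big)\log(1+T).$$

Appendix D proves the matching bound in $T$ and $\delta$.

**Theorem 4** *Let $\sigma>0$. There is $K_2>0$, independent of $T$ and $\delta$, such that for every policy some context distribution and some $\mu$ satisfying Assumption 2 give, under $\mathcal N(0,\sigma^2)$ noise,*
$$R_\mu\ge K_2\big(\sqrt T\vee(\delta T^{k+1})^{\frac1{2k+1}}\big).$$
*For $\delta$ in any bounded range, the instance can also be required to respect any prescribed $C_0>0$, with $K_2$ depending on that range and on $C_0$.*

## 4 Conclusion

The optimal regret rates of both partially linear models follow from a least-squares identity and a two-point inequality. Our upper-bound proofs use only second moments of the noise and hold for every fixed context sequence. As in [3], the policies use the smoothness parameters, and the DPLCE lower bound does not address the dependence on $d$.

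## References

[1] Y. Abbasi-Yadkori, D. Pál, C. Szepesvári. Improved algorithms for linear stochastic bandits. *NeurIPS*, 2011.

[2] J. Broder, P. Rusmevichientong. Dynamic pricing under a general parametric choice model. *Operations Research*, 2012.

[3] J. Bu, D. Simchi-Levi, C. Wang. Context-based dynamic pricing with partially linear demand model. *NeurIPS*, 2022.

[4] J. Bu, D. Simchi-Levi, C. Wang. Context-based dynamic pricing with separable demand models. *Management Science*, 2025. doi:10.1287/mnsc.2022.02260.

[5] V. Dani, T. Hayes, S. Kakade. Stochastic linear optimization under bandit feedback. *COLT*, 2008.

[6] X. Gong, J. Zhang. Parameter-adaptive dynamic pricing. arXiv:2503.00929.

[7] Y.-H. Hung, P.-C. Hsieh, X. Liu, P. R. Kumar. Reward-biased maximum likelihood estimation for linear stochastic bandits. *AAAI*, 2021.

[8] N. B. Keskin, A. Zeevi. Dynamic pricing with an unknown demand model: Asymptotically optimal semi-myopic policies. *Operations Research*, 2014.

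[9] R. Kleinberg. Nearly tight bounds for the continuum-armed bandit problem. *NeurIPS*, 2004.

[10] T. L. Lai, C. Z. Wei. Least squares estimates in stochastic regression models with applications to identification and control of dynamic systems. *Annals of Statistics*, 1982.

[11] T. Lattimore, C. Szepesvári. *Bandit Algorithms*. Cambridge University Press, 2020.

[12] M. Nambiar, D. Simchi-Levi, H. Wang. Dynamic learning and pricing with model misspecification. *Management Science*, 2019.

[13] D. Simchi-Levi, Z. Zheng, F. Zhu. A simple and optimal policy design with safety against heavy-tailed risk for stochastic bandits. arXiv:2206.02969.

[14] A. B. Tsybakov. *Introduction to Nonparametric Estimation*. Springer, 2009.

[15] Y. Wang, B. Chen, D. Simchi-Levi. Multimodal dynamic pricing. *Management Science*, 2021.

[16] Linear contextual bandits with quasi-optimism. arXiv:2612.09742.

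## Appendix A. Proof of Theorem 1

Both upper bounds use the following lemma, proved in Appendix A.1.

**Lemma 1** *Let $(\mathcal H_t)$ be a filtration, and run (2) in $\mathbb R^q$ for at most $T$ steps with $y_t=m_t+\varepsilon_t$. Suppose $\phi_t$ and $m_t$ are bounded and $\mathcal H_t$-measurable, with $\|\phi_t\|^2\le\lambda$. Suppose $\varepsilon_t$ is $\mathcal H_{t+1}$-measurable and, given $\mathcal H_t$, has mean zero and variance at most $\sigma^2$. Fix any $\theta\in\mathbb R^q$, set $\Lambda=2q\log(1+T)$, and define*
$$Q_t=(\hat\theta_t-\theta)^\top V_t(\hat\theta_t-\theta),\qquad w_t=\phi_t^\top V_t^{-1}\phi_t,$$
$$e_t=\hat\theta_t^\top\phi_t-m_t,\qquad \Delta_t=\theta^\top\phi_t-m_t.$$
*Then:*

(a) $\mathbb E[Q_{t+1}\mid\mathcal H_t]\le Q_t+\Delta_t^2+\sigma^2w_t-e_t^2/2$;

(b) $\sum_tw_t\le\Lambda$;

(c) $\mathbb E\sum_te_t^2\le2\big(\lambda\|\theta\|^2+\sigma^2\Lambda+\mathbb E\sum_t\Delta_t^2\big)$.

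Fix the context sequence. For $t\le n$,
$$\tfrac2W\zeta_tD_t=b+\tfrac2W\zeta_t\big(b(\underline p+\overline p)/2+g(x_t)+\varepsilon_t\big).$$
These variables are independent, with mean $b$ and bounded variance. Projection cannot increase the error, so $\mathbb E(\hat b-b)^2\lesssim1/n$.

Condition on the first $n$ periods and apply Lemma 1 to the rest. Here $m_t=g(x_t)+(b-\hat b)p_t$, and we let $\theta$ list the values of $g$ at the centres of the cubes. Then $\|\theta\|^2\lesssim M^d$ and
$$|\Delta_t|\le L(\sqrt d/M)^\beta+\overline p\,|\hat b-b|.$$
Part (c), averaged over the first $n$ periods, gives
$$\mathbb E\sum_{t>n}e_t^2\lesssim M^d\log(1+T)+TM^{-2\beta}+T/n.$$

Write $p_t^*=p^*(x_t)$. Since $p_t^*$ is feasible and $g(x_t)=-2bp_t^*$,
$$|p_t-p_t^*|\le\frac{|\hat\theta_t^\top\phi_t+2\hat bp_t^*|}{2|\hat b|}=\frac{|e_t+(\hat b-b)(2p_t^*-p_t)|}{2|\hat b|}\lesssim|e_t|+|\hat b-b|.$$
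Each of the first $n$ periods has bounded loss, so (1) yields
$$R_\mu\lesssim n+T/n+M^d\log(1+T)+TM^{-2\beta}.$$
Substituting $n$ and $M$ proves the theorem. ∎

### A.1. Proof of Lemma 1

The rank-one update formulas give
$$\phi_t^\top V_{t+1}^{-1}\phi_t=1-\frac1{1+w_t},\qquad\det V_{t+1}=(1+w_t)\det V_t.$$
Also $w_t\le1$, because $V_t\succeq\lambda I$.

Put $v=\hat\theta_t-\theta$ and $s=y_t-\hat\theta_t^\top\phi_t=\varepsilon_t-e_t$. Then $\hat\theta_{t+1}-\theta=v+sV_{t+1}^{-1}\phi_t$ and $v^\top\phi_t+s=\varepsilon_t-\Delta_t$. Expanding the quadratic form,
$$\begin{aligned}Q_{t+1}&=Q_t+(v^\top\phi_t)^2+2s\,v^\top\phi_t+s^2-\frac{s^2}{1+w_t}\\&=Q_t+(\varepsilon_t-\Delta_t)^2-\frac{(\varepsilon_t-e_t)^2}{1+w_t}.\end{aligned}$$
Given $\mathcal H_t$, the terms linear in $\varepsilon_t$ have mean zero. The coefficient of $\varepsilon_t^2$ is $w_t/(1+w_t)\le w_t$, and that of $e_t^2$ is at most $-1/2$. This proves (a).

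For (b), use $w\le2\log(1+w)$ on $[0,1]$ and telescope the determinants. The final matrix $V$ satisfies $V\preceq\lambda(1+T)I$, so $\sum_tw_t\le2\log\det(V/\lambda)\le\Lambda$.

Summing (a) in expectation gives (c), since $Q_1=\lambda\|\theta\|^2$ and every $Q_t\ge0$. ∎

## Appendix B. Proof of Theorem 2

Fix a policy, and let $R_\mu(z)$ be the part of $R_\mu$ incurred in periods with $x_t=z$. Both lower bounds use the following form of Le Cam's method, proved in Appendix B.1.

**Lemma 2** *Let the noise be $\mathcal N(0,\sigma^2)$, let the contexts be uniform on a finite set $Z$, and let $z\in Z$ and $\eta\ge0$. Suppose that*
$$\mathcal I(\mu,\nu):=\mathbb E_\mu\sum_{t=1}^T\big(\mu(p_t,x_t)-\nu(p_t,x_t)\big)^2\le\sigma^2,$$
*and that $\ell_\mu(p,z)+\ell_\nu(p,z)\ge\eta$ for every $p$. Then*
$$R_\mu(z)+R_\nu(z)\ge\frac{\eta T}{2|Z|}.$$

By (1), if the optimal prices of two DPLPE instances at $z$ differ by $r$, we may take $\eta=|\overline b|r^2/2$.

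Fix $b_0\in(\underline b,\overline b)$ and $p_0\in(\underline p,\overline p)$, and put $g_0=-2b_0p_0$. Let $c>0$ be a sufficiently small constant. Every instance below is uniformly within $O(c)$ of $(b_0,g_0)$ and has Hölder constant at most $c$. It therefore satisfies Assumption 1.

**The term $\sqrt T$.** Use a single context. Set $s=cT^{-1/4}$ and
$$\mu(p)=b_0p+g_0,\qquad\nu(p)=\mu(p)+s(p-p_0).$$
The optimal prices differ by $sp_0/(2|b_0+s|)\gtrsim s$. If $R_\mu\ge\sqrt T$, we are done. Otherwise (1) gives
$$\mathcal I(\mu,\nu)=s^2R_\mu/|b_0|\le c^2/|b_0|\le\sigma^2,$$
and Lemma 2 yields $R_\mu+R_\nu\gtrsim s^2T=c^2\sqrt T$.

**The term $T^{\frac d{d+2\beta}}$.** Let $M=\lceil T^{\frac1{d+2\beta}}\rceil$, $h=cM^{-\beta}$ and $Z=\{1/M,\dots,M/M\}^d$. For $A\subseteq Z$, take slope $b_0$ and
$$g_A(x)=g_0+h\min\{1,\,M\operatorname{dist}(x,A)\},$$
where $\operatorname{dist}(x,\emptyset)=\infty$. Distance to a set is 1-Lipschitz, so
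$$|g_A(x)-g_A(x')|\le h\min\{1,M\|x-x'\|\}\le h\,(M\|x-x'\|)^\beta=c\|x-x'\|^\beta.$$

The function $g_A$ equals $g_0$ on $A$ and $g_0+h$ on $Z\setminus A$. Thus, on $Z$, the instances $A$ and $A\triangle\{z\}$ differ only at $z$. Their optimal prices there are $h/(2|b_0|)$ apart, and $\mathcal I=h^2T/M^d\le c^2\le\sigma^2$. Lemma 2 gives
$$R_A(z)+R_{A\triangle\{z\}}(z)\gtrsim h^2T/M^d.$$
Average over all $A\subseteq Z$ and sum over $z$. Some $A$ then has $R_A\gtrsim h^2T\gtrsim T^{\frac d{d+2\beta}}$. ∎

*Remark.* In [3], $-g(x)/(2b)$ is required to be feasible for every $b\in[\underline b,\overline b]$. The proof covers that smaller class too: choose $g_0$ strictly between $2|\underline b|\underline p$ and $2|\overline b|\overline p$. This is possible whenever the class contains more than one function $g$.

### B.1. Proof of Lemma 2

We use two textbook facts [11, 14]. By the chain rule, the KL divergence between two laws of a sequence is the sum of the expected conditional divergences. By Pinsker's inequality, $\int\min(dP,dP')\ge1-\sqrt{\mathrm{KL}(P\|P')/2}$.

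Fix $t$. Let $H$ consist of the seed and all observations before period $t$, with laws $P$ under $\mu$ and $P'$ under $\nu$. Only the conditional laws of the demands differ, and these are Gaussian. Hence
$$\mathrm{KL}(P\|P')\le\frac{\mathcal I(\mu,\nu)}{2\sigma^2}\le\frac12.$$
The context $x_t$ is independent of $H$. When $x_t=z$, the price is the same function $p(H)$ under both instances. Period $t$ therefore contributes
$$\frac1{|Z|}\Big(\int\ell_\mu(p(H),z)\,dP+\int\ell_\nu(p(H),z)\,dP'\Big)\ge\frac\eta{|Z|}\int\min(dP,dP')\ge\frac\eta{2|Z|}.$$
Summing over $t$ proves the lemma. ∎

## Appendix C. Proof of Theorem 3

Fix the context sequence. For each $t$, fix an optimal price $p_t^*$ and a segment $\mathbf I_{j_t^*}$ containing it. The index $j_t^*$ is now deterministic.

Let $\theta_j$ consist of the monomial coefficients of the degree-$\kappa$ Taylor polynomial of $f$ at the left endpoint of $\mathbf I_j$, followed by $a$. Its norm is bounded in terms of $k,\overline p,C_0,\overline a$. Taylor's theorem and $\delta^2T\le N^{2k+1}$ give
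$$|\mu(p,x)-\theta_j^\top\phi(p,x)|\le\Delta:=\delta(W/N)^k\le W^k\rho\qquad(p\in\mathbf I_j).$$

Lemma 1 applies to copy $j$ with $\theta=\theta_j$ and $\mathcal H_t$ generated by $\varepsilon_1,\dots,\varepsilon_{t-1}$. To see this, multiply the feature, mean demand and noise of period $t$ by the $\mathcal H_t$-measurable indicator $\mathbf 1\{j_t=j\}$.

Write $Q_{t,j}$ for the quantity $Q_t$ of copy $j$, and $w_t,e_t$ for the quantities of the chosen copy $j_t$. Here $\Lambda=2(\kappa+1+d)\log(1+T)$, so $\lambda\|\theta_j\|^2\lesssim d\le\Lambda$.

**The loss in one period.** For $p\in\mathbf I_j$ and $\phi=\phi(p,x_t)$, Cauchy–Schwarz gives
$$(\theta_j-\hat\theta_{t,j})^\top\phi\le\sqrt{Q_{t,j}\;\phi^\top V_{t,j}^{-1}\phi}\le\frac{Q_{t,j}}{\gamma_{t,j}}+\gamma_{t,j}\,\phi^\top V_{t,j}^{-1}\phi.$$
Hence $p\mu(p,x_t)\le U_{t,j}(p)+\overline p\,(\Delta+Q_{t,j}/\gamma_{t,j})$. Apply this at $(j_t^*,p_t^*)$. By the choice of $(j_t,p_t)$,
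$$U_{t,j_t^*}(p_t^*)\le U_{t,j_t}(p_t)=p_t\big(\mu(p_t,x_t)+e_t+\gamma_{t,j_t}w_t\big).$$
Therefore
$$\ell_\mu(p_t,x_t)\le\overline p\,\Big(\Delta+\gamma_{t,j_t}w_t+|e_t|+\frac{Q_{t,j_t^*}}{\gamma_{t,j_t^*}}\Big).\tag{3}$$
We show that each term has expected sum $\lesssim\rho T\Lambda$. For $\Delta$ this is immediate. Recall that $N=\rho^2T$.

**The bonus.** Lemma 1(b), applied to each copy, gives
$$\sum_t\gamma_{t,j_t}w_t\le\Lambda\sum_{j=1}^N\big(\rho^{-1}+\rho\,n_{T+1,j}\big)=\Lambda\,(N/\rho+\rho T)=2\rho T\Lambda.$$

**The prediction error.** Summing Lemma 1(c) over the copies gives
$$\mathbb E\sum_te_t^2\lesssim N\Lambda+T\Delta^2\lesssim\rho^2T\Lambda.$$
By Cauchy–Schwarz, $\mathbb E\sum_t|e_t|\lesssim\rho T\sqrt\Lambda\le\rho T\Lambda$.

**The optimal segment.** Fix $j$. The coefficient $\gamma_{t+1,j}$ is $\mathcal H_t$-measurable and is at least each of $\gamma_{t,j}$, $\rho\,n_{t+1,j}$ and $\rho^{-1}$. Dividing Lemma 1(a) by it gives, on $\{j_t=j\}$,
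$$\mathbb E\Big[\frac{Q_{t+1,j}}{\gamma_{t+1,j}}\,\Big|\,\mathcal H_t\Big]\le\frac{Q_{t,j}}{\gamma_{t,j}}+\frac{\Delta^2}{\rho\,n_{t+1,j}}+\rho\sigma^2w_t.$$
In all other periods the ratio does not change. Over the periods with $j_t=j$, the count $n_{t+1,j}$ runs through $1,2,\dots$, and the $w_t$ sum to at most $\Lambda$. Thus, for every fixed $t$ and $j$,
$$\mathbb E\,\frac{Q_{t,j}}{\gamma_{t,j}}\le\rho\lambda\|\theta_j\|^2+\frac{\Delta^2}\rho(1+\log T)+\rho\sigma^2\Lambda\lesssim\rho\Lambda.$$
Because $j_t^*$ is deterministic, this applies with $j=j_t^*$.

Summing (3) now gives $R_\mu\lesssim\rho T\Lambda=\Lambda\sqrt{NT}$. The theorem follows from $\Lambda\lesssim d\log(1+T)$ and $\sqrt{NT}\le\sqrt T+(\delta T^{k+1})^{\frac1{2k+1}}$. ∎

## Appendix D. Proof of Theorem 4

Fix a policy, and take $a=0$ and a single context. For a small constant $c>0$, set
$$\rho=T^{-1/2}\vee(\delta T^{-k})^{\frac1{2k+1}},\qquad h=c\rho,\qquad\tau=(\rho/\delta)^{1/k}.$$
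We must find an instance with regret $\gtrsim\rho T$. Let $\psi(s)=e^{-s^2}$. For $u$ in the upper half of $[\underline p,\overline p]$, consider
$$f_0(p)=-h,\qquad f_u(p)=-h+2h\,\psi\Big(\frac{p-u}\tau\Big).$$

**Smoothness.** The derivative $\psi^{(\kappa)}$ is bounded and Lipschitz, hence $(k-\kappa)$-Hölder on $\mathbb R$. By scaling, $f_u^{(\kappa)}$ has Hölder constant $\lesssim h\tau^{-k}=c\delta$. So Assumption 2 holds for small $c$. For $0\le i\le\kappa$ we also have
$$|f_u^{(i)}|\lesssim h\tau^{-i}=c\,\rho^{1-i/k}\delta^{i/k}\le c\,(1\vee\delta),$$
which gives the claim about $C_0$. The constant function $f_0$ satisfies the same bounds.

**Separation.** Since $f_0+f_u\le0$, the two revenues at any price sum to at most zero. The two optimal revenues are at least $-h\underline p$ and $hu$. Hence, at every price,
$$\ell_{f_0}+\ell_{f_u}\ge h(u-\underline p)\ge hW/2.$$

**Information.** Draw $u$ uniformly from the upper half of the price range. For each fixed $p$, the mean of $\psi((p-u)/\tau)^2$ is at most $\min\{1,\sqrt{2\pi}\,\tau/W\}$. The law of the prices under $f_0$ does not depend on $u$. Therefore some $u$ satisfies
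$$\mathcal I(f_0,f_u)\lesssim c^2\rho^2T\min\{1,\tau\}\le c^2.$$
The last step holds because $\rho^2T=1$ when the first term defines $\rho$, and $\rho^2T\tau=1$ when the second does.

For small $c$, Lemma 2 applies and gives
$$R_{f_0}+R_{f_u}\ge\frac{hWT}4=\frac{cW}4\big(\sqrt T\vee(\delta T^{k+1})^{\frac1{2k+1}}\big).\qquad∎$$

*Remark.* Assumption 2, here as in [3], does not restrict the sign of $f$. Nonnegative instances are also available, except in one regime where the bound fails for them.

- If $\delta\ge T^{-1/2}$, then $\rho\le\delta$. Adding $h\overline p/p$ to both functions makes them nonnegative and adds $O(c\delta)$ to the Hölder constant. It changes neither the losses nor the difference $f_u-f_0$, so the same proof applies.
- If $\delta<T^{-1/2}$ and $k>1$, use the affine pair of Appendix B with $p_0=(\underline p+\overline p)/2$. Both functions are positive and satisfy Assumption 2 for every $\delta$.
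- If $k=1$ and the mean demand is nonnegative, always charging $\overline p$ has regret at most $\overline pW\delta T$. Signed instances are therefore necessary when $\delta=o(T^{-1/2})$.
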